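\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathrm{const}}
\allowdisplaybreaks

\title{Limits of phylodynamic inference under the bounded coalescent:\\ a likelihood ridge, consistency and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounded coalescent describes a genealogy whose root is known to be no older than a fixed time. It has recently been used for nonparametric estimation of the effective population size trajectory, but it has not been known whether the trajectory can be recovered under this model. We first prove a finite-sample obstruction. For every sample size, sampling schedule, trajectory and $R>1$, we construct a larger trajectory, $R$ times larger at the bound, against which no genealogy has a likelihood ratio above $R^{1/2}$. We then consider $n$ tips from a population of effective size proportional to $n$, and determine the optimal rate of estimation as a function of the sampling design. A trajectory of H\"older smoothness $\beta$ can be estimated consistently from one genealogy if and only if $\beta>1$ and the distribution function of the sampling times is not H\"older of order $\beta-1$. Thus neither contemporaneous nor smoothly spread sampling suffices. The best rate over all designs is $n^{-(\beta-1)/(2\beta+1)}$, and it is attained exactly when a positive fraction of the tips is collected on a single past date. Two independent genealogies with different sample sizes or designs restore the usual rate $n^{-\beta/(2\beta+1)}$.
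\end{abstract}

\begin{center}\small\textbf{Keywords:}
Bounded coalescent; Contiguity; Effective population size; Minimax rate; Sampling design.
\end{center}

\section{Introduction}

Coalescent models link a sampled genealogy to the history of the population it came from. Each pair of lineages merges at rate $1/N_e(t)$, and phylodynamic inference aims to recover the effective population size trajectory $N_e(t)$ \citep{kingman,griffiths}. Sometimes the sample is known to descend from one ancestor no older than $\tau$, as after a single introduction of a pathogen or in an experiment started from one cell. Conditioning on this event gives the bounded coalescent.

In \citet{carson}, the authors studied this model for constant $N_e$ and found that estimates which ignore the bound are too small. In \citet{tang}, the authors gave the first methods for estimating a time-varying trajectory under the model. Their credible intervals widen towards the bound, and in one of their three simulation settings the correct likelihood gave larger errors than the misspecified one. They suggested that the conditioning makes large populations hard to rule out. They left open the role of limited information and the extension to serial sampling. Behind both lies a basic question: can $N_e(t)$ be recovered from a bounded genealogy, and if so, from which samples and how accurately?

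In this work, we answer this question. The likelihood has a ridge through every trajectory, and the information along the ridge is bounded by an absolute constant, however many tips are sampled (Theorem~\ref{thm:ridge}). In large samples, the position on the ridge can be found only by using the smoothness of the trajectory. This works precisely when the sampling schedule is rough enough to make all other points of the ridge less smooth. We obtain the optimal rate for each design (Theorem~\ref{thm:rate}), together with a necessary and sufficient condition for consistency and a characterization of the rate-optimal designs (Theorem~\ref{thm:design}). Even for these designs, estimating the trajectory is as hard as estimating a derivative in ordinary nonparametric regression. A second genealogy, sampled differently, removes the loss (Theorem~\ref{thm:two}).

Limits of inference for the standard coalescent were studied by \citet{kim} and \citet{johndrow} for coalescent times, and by \citet{terhorst} for the frequency spectrum. The obstruction found here is caused by the conditioning and is absent from those settings. For two contemporaneous tips it is the classical fact that right-truncated data determine a distribution function only up to a factor \citep{lagakos}. For many tips it resembles the congruence classes of birth--death models \citep{louca}, where restricting the rate functions can also restore identifiability \citep{legried}. Congruent birth--death models have identical laws, whereas the laws along our ridge are in general different but mutually contiguous.

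The closest probabilistic result is in \citet{lambert}, where the authors show that, for a fixed number of contemporaneous tips and constant $N_e$, the rescaled coalescent times become independent and uniform as $\tau\to0$. Related large deviations are studied in \citet{depperschmidt}. We compare the coalescent times with an independent sample when the number of tips grows, the tips are sampled serially and the interaction between lineages does not vanish.

\section{Bounded coalescent with serial sampling}

Time runs backwards from the present. There are $n\ge2$ tips, sampled at known times $0=s_1\le\cdots\le s_n<\tau$. Sampling is isochronous if $s_n=0$. A trajectory is a positive continuous function on $[0,\tau]$, and integrals without limits are over this interval. We observe the coalescent times $\bt=(t_n,\ldots,t_2)$, where $0<t_n<\cdots<t_2\le\tau$. The law of the topology given $\bt$ does not involve $N_e$. Let
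\[
M(t)=\#\{i:t_i\le t\},\qquad A(t)=\#\{j:s_j\le t\}-M(t),
\]
so that $A(t)$ is the number of lineages at time $t$. The bounded coalescent is the standard coalescent conditioned on $A(\tau)=1$. On configurations with $A\ge1$ throughout, its density is
\begin{equation}\label{eq:lik}
f(\bt\mid N_e)=\frac1{Z(N_e)}\left\{\prod_{i=2}^n\frac{\binom{A(t_i-)}2}{N_e(t_i)}\right\}
\exp\left\{-\int\frac{\binom{A(t)}2}{N_e(t)}\,dt\right\},
\end{equation}
where $Z(N_e)$ is the probability of the conditioning event.

Our finite-sample results use the fact that $A(t)$ never fluctuates more than a Poisson variable. A random variable $X$ on $\{0,1,\ldots\}$ is ultra-log-concave if the sequence $j!\,\pr(X=j)$ is log-concave. Throughout, log-concavity includes the absence of internal zeros.

\begin{proposition}\label{prop:ulc}
Under \eqref{eq:lik}, $X=A(t)-1$ is ultra-log-concave for every $t$. With $\mu=E(X)$,
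\[
\var(X)\le\mu,\qquad E\{(X-\mu)^4\}\le3\mu^2+\mu,\qquad E(e^{\mu-X})\le e^{\mu/2}.
\]
\end{proposition}

All proofs are given in the appendices.

\section{A ridge in the likelihood}

\subsection{Finite-sample bounds}

Given a trajectory $N_e$, a bounded measurable function $\kappa\ge0$ and a number $R>1$, define
\begin{equation}\label{eq:NR}
w(t)=\exp\left\{-\int_t^\tau\frac{\kappa(u)}{N_e(u)}\,du\right\},\qquad
N_e^R(t)=N_e(t)\{1+(R-1)w(t)\}.
\end{equation}
The ratio $N_e^R/N_e$ is Lipschitz, exceeds one, and increases to $R$ at the bound. Write $E^R$ for expectation under $N_e^R$. For this deformation the log likelihood ratio is an integrated square.

\begin{lemma}\label{lem:square}
Let $\omega=1/N_e-1/N_e^R$ and $H=\frac12\int\omega\,(A-\frac12-\kappa)^2$. Then
\[
\frac{f(\bt\mid N_e)}{f(\bt\mid N_e^R)}=\frac{e^{-H}}{E^R(e^{-H})},\qquad
\int\omega\kappa=\log\frac{R}{1+(R-1)w(0)}.
\]
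\end{lemma}

If $\kappa+1/2$ is the mean number of lineages under $N_e^R$, then $H$ involves only the fluctuations of $A$, and Proposition~\ref{prop:ulc} controls these.

\begin{theorem}\label{thm:ridge}
Let $n$, the sampling times, $\tau$, $N_e$ and $R>1$ be arbitrary. There is a function $\kappa$ with
\[
1/2\le\kappa(t)\le\min\bigl[n,\ 2E\{A(t)\mid N_e\}+\log R\bigr]
\]
for which the trajectory \eqref{eq:NR} satisfies
\begin{equation}\label{eq:dom}
f(\bt\mid N_e)\le\min\{R,1/w(0)\}^{1/2}\,f(\bt\mid N_e^R)\quad\text{for every }\bt,
\end{equation}
and
\begin{equation}\label{eq:kl}
E^R\left\{\log\frac{f(\bt\mid N_e^R)}{f(\bt\mid N_e)}\right\}\le\frac38(\log R)^2.
\end{equation}
\end{theorem}

The upper bound on $\kappa$ controls how far from $\tau$ the change extends. For example, if $N_e\ge n/B$, then $w\ge e^{-B\tau}$ on the whole interval. Under the standard coalescent, changing $N_e$ by a fixed factor over a period gives a divergence proportional to the expected number of coalescences in that period. No such growth occurs in \eqref{eq:kl}.

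Let $\bar N_e$ be the harmonic mean of $N_e$ over a fixed interval $[t_-,t_+]\subset[0,\tau]$, and define $\bar N_e^R$ in the same way.

\begin{corollary}\label{cor:conf}
If an upper confidence limit $U$ satisfies $\pr(U\ge\bar N_e^R\mid N_e^R)\ge1-\alpha$, then
\[
\pr\bigl[U\ge\{1+(R-1)w(t_-)\}\bar N_e\mid N_e\bigr]\ge1-\alpha R^{1/2}.
\]
\end{corollary}

\begin{remark}[Sequence data and replicate loci]
Suppose that the law of the sequences given the genealogy does not involve $N_e$. Integrating \eqref{eq:dom} against this law gives the same inequality for the likelihood of the sequences. By \eqref{eq:kl} and Pinsker's inequality, separating $N_e$ from $N_e^R$ requires at least of order $(\log R)^{-2}$ independent genealogies with the given sampling times, whatever their size.
\end{remark}

\subsection{Isochronous sampling}

For isochronous samples, the far end of the ridge is explicit. Let $\Lambda(\tau)=\int1/N_e$.

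\begin{proposition}\label{prop:iso}
Suppose that sampling is isochronous. Define $\theta>0$ and $b$ by
\[
\int_1^n\frac{2\,dx}{x(x-1)+\theta}=\Lambda(\tau),\qquad
\log b=\frac{n\log\{1+n(n-1)/\theta\}+(\theta-n/2)\Lambda(\tau)}{2(n-1)}-1.
\]
Let $y$ solve $y'=-\{y(y-1)+\theta\}/(2N_e)$ with $y(0)=n$, and take $\kappa=y-1/2$ in \eqref{eq:NR}. Then
\[
f(\bt\mid N_e)\le b\lim_{R\to\infty}f(\bt\mid N_e^R)\quad\text{for every }\bt.
\]
Any upper confidence limit for the harmonic mean that has level $1-\alpha$ at all of these $N_e^R$ is infinite with probability at least $1-\alpha b$ under $N_e$.
\end{proposition}

These alternatives are analytic when $N_e$ is, so qualitative smoothness assumptions do not exclude them. Table~\ref{tab} evaluates the formulas in the three settings of \citet{tang}. In the third, no genealogy favours the true trajectory over the infinite-population limit by a factor of more than four. Finite upper credible limits in such settings therefore depend substantially on the prior.

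\begin{table}[htbp]
\centering
\caption{Proposition~\ref{prop:iso} for $n=100$ and $\alpha=0.05$. The last column is rounded down.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
$N_e(t)$ & $\tau$ & $\Lambda(\tau)$ & $\theta$ & $b$ & Lower bound on $\pr(U=\infty)$\\
\midrule
$1$ & 1 & 1 & 7.7 & 11.1 & 0.44\\
$3e^{-t}$ & 0.7 & 0.338 & 72 & 4.6 & 0.76\\
$25e^{-5t}$ & 0.71 & 0.271 & 110 & 3.9 & 0.80\\
\bottomrule
\end{tabular}
\end{table}

\section{The bounded coalescent in large samples}\label{sec:large}

\subsection{The limiting density of coalescent times}

We now let $n\to\infty$ with
\[
N_e(t)=n\,\nu(t).
\]
In this scaling every time interval contains of order $n$ coalescences, so a failure of estimation cannot be attributed to a shortage of events.

A \emph{design} is a distribution function $S$ on $[0,\tau]$ with $S(0)>0$ and $S(\sigma)=1$ for some $\sigma<\tau$. The sampling times are its quantiles: $s_j=s(j/n)$, where $s(u)=\min\{t:S(t)\ge u\}$. Isochronous sampling is $S\equiv1$. In this section all trajectories $\nu$ take values in $[1/B,B]$ for some $B>1$. The letters $c$ and $C$ denote positive constants that depend only on $S$, $\tau$, $B$ and, later, the smoothness $\beta$.

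For a probability density $m$ on $[0,\tau]$ with distribution function $F$, put
\begin{gather*}
k(t)=S(t)-F(t),\qquad z(u)=u-F\{s(u)\}\quad(S(0)<u\le1),\\
J(t)=\int_{S(0)}^{S(t)}\frac{2\,du}{z(u)},\qquad
w(t)=\exp\left\{-\int_t^\tau\frac{k(u)}{\nu(u)}\,du\right\}.
\end{gather*}
Here $k$ will be the limit of $A/n$, and $w$ is the large-sample version of the function in \eqref{eq:NR}. The limiting density of the coalescent times solves
\begin{equation}\label{eq:mf}
m(t)=\frac{a\,e^{J(t)}}{\nu(t)w(t)}\quad\text{for some constant }a>0,\qquad\inf z>0.
\end{equation}
For isochronous sampling, $J=0$ and the condition on $z$ is empty.

\begin{proposition}\label{prop:mf}
Equation \eqref{eq:mf} has a unique solution $m=m_\nu$, with the following properties.
\begin{enumerate}
\item[(i)] The quantities $m$, $a$, $z$ and $w$ lie in $[c,C]$, and $k(t)\ge c(\tau-t)$.
\item[(ii)] $\|m_{\nu_1}-m_{\nu_2}\|_2\le C\|\nu_1-\nu_2\|_2$.
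\item[(iii)] The function $G=k^2e^{-J}/2$ is Lipschitz, with $G'=-kme^{-J}$, and
\begin{equation}\label{eq:first}
w=\frac a{a+G},\qquad \nu m=e^J(a+G),\qquad \nu(1-w)m=k^2/2.
\end{equation}
\item[(iv)] $m_{\nu^*}=m_\nu$ if and only if $\nu^*=\nu(1+rw)$ for some $r>-1$.
\end{enumerate}
\end{proposition}

We write $F_\nu$, $w_\nu$ and $a_\nu$ when the trajectory needs to be shown, and call the family in (iv) the ridge through $\nu$.

\subsection{Comparison with an independent sample}

Let $P_{n,\nu}$ be the law of the $n-1$ coalescent times listed in uniformly random order. Let $Q_{n,\nu}$ be the law of $n-1$ independent draws from $m_\nu$.

\begin{proposition}\label{prop:iid}
For all large $n$ and all $\nu$, we have $P_{n,\nu}\le C\,Q_{n,\nu}$. If $\nu$, $\nu_n$ and $\nu(1+r_nw_\nu)$ take values in $[1/B,B]$ and
\[
\|\nu_n-\nu(1+r_nw_\nu)\|_2=O(n^{-1/2}),
\]
then $P_{n,\nu_n}$ and $P_{n,\nu}$ are mutually contiguous.
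\end{proposition}

In particular, an estimator of $\nu(t)$, or a posterior distribution, can be consistent at no more than one point of each ridge. This holds at every $t$, including the present.

\begin{remark}[The effect of ignoring the bound]
Under the standard coalescent, the Nelson--Aalen estimator of $\int_0^t1/\nu$ is $n\sum_{t_i\le t}\binom{A(t_i-)}2^{-1}$. Under the bounded coalescent and for $t<\tau$, Proposition~\ref{prop:iid} and the law of large numbers show that it converges to $\int_0^t2m/k^2=\int_0^t1/\{\nu(1-w)\}$. It therefore estimates $\nu(1-w)$, the lower end of the ridge. This quantifies, for varying trajectories, the negative bias reported by \citet{carson}.
\end{remark}

\section{Optimal inference of \texorpdfstring{$N_e(t)$}{Ne(t)}}

\subsection{Rates for one genealogy}

Let $\beta>0$, and let $p$ be the largest integer strictly below $\beta$. The H\"older space $C^\beta$ on $[0,\tau]$ has norm
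\[
\|g\|_{(\beta)}=\sum_{i=0}^p\|g^{(i)}\|_\infty+\sup_{t\ne u}\frac{|g^{(p)}(t)-g^{(p)}(u)|}{|t-u|^{\beta-p}},
\]
so $C^1$ denotes the Lipschitz functions. The parameter space is
\[
\Theta=\{\nu:\|\nu\|_{(\beta)}\le B,\ \min\nu\ge1/B\}.
\]
We call $\nu$ interior if both inequalities are strict. A sequence is the minimax rate if some estimator has error of that order in probability, uniformly over $\Theta$, and no estimator has error of smaller order uniformly. Without the bound, the coalescent is a multiplicative intensity model, and kernel smoothing \citep{ramlau} gives the usual pointwise rate $n^{-\beta/(2\beta+1)}$.

With the bound, the rate depends on how far the ridge direction is from being smooth. Define
\[
K_n(g)=\inf\bigl\{\|g_1\|_{(\beta)}+n^{1/2}\|g_2\|_2:\ g=g_1+g_2\bigr\},\qquad
\delta_n(\nu)=1/K_n(w_\nu).
\]
The norm $K_n$ is the $K$-functional of interpolation theory \citep{bergh}, and $\delta_n$ plays the role of the modulus of continuity in \citet{donoho}.

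\begin{theorem}\label{thm:rate}
Fix any design and any $\beta>0$.
\begin{enumerate}
\item[(i)] There are estimators $\hat\nu_n$ such that
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\nu\in\Theta}
P_{n,\nu}\bigl\{\|\hat\nu_n-\nu\|_\infty>x\,\delta_n(\nu)\bigr\}=0.
\]
\item[(ii)] For every interior $\nu$ there are $c_\nu>0$ and $\nu_n\in\Theta$ such that $P_{n,\nu_n}$ and $P_{n,\nu}$ are mutually contiguous, $\delta_n(\nu_n)\asymp\delta_n(\nu)$, and for all large $n$,
\[
\nu_n(t)-\nu(t)\ge c_\nu\,\delta_n(\nu)\quad(0\le t\le\tau).
\]
Hence at no time $t$ can an estimator have error $o_p\{\delta_n(\nu)\}$ under both $\nu$ and $\nu_n$.
\end{enumerate}
\end{theorem}

The next result evaluates this rate. Call the design \emph{informative} if $\beta>1$ and $S\notin C^{\beta-1}$. Since $S$ is regarded as a function on $[0,\tau]$, the mass sampled at time zero does not count as a discontinuity.

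\begin{theorem}\label{thm:design}
\begin{enumerate}
\item[(i)] If the design is informative, then $\sup_\Theta\delta_n\to0$, and $\hat\nu_n$ is uniformly consistent. Otherwise $c\le\delta_n\le C$ on $\Theta$, and there is no $t$ for which an estimator of $\nu(t)$ is consistent at every $\nu\in\Theta$.
\item[(ii)] If $\beta>1$, then for every design $\delta_n\ge c\,n^{-(\beta-1)/(2\beta+1)}$ on $\Theta$.
\item[(iii)] Let $\beta>1$. If $S$ has an atom in $(0,\tau)$, then $\delta_n\le C\,n^{-(\beta-1)/(2\beta+1)}$ on $\Theta$, so this is the minimax rate at each $t$ and in the uniform norm. If $S$ has no such atom, then $n^{(\beta-1)/(2\beta+1)}\delta_n(\nu)\to\infty$ for every $\nu\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Why a batch of samples helps]
At an atom of $S$ the number of lineages jumps, so $w$ has a kink. Every point $\nu(1+rw)$ of the ridge other than $\nu$ inherits this kink, and finding $r$ amounts to estimating a change of slope. Regression kink designs \citep{card} rest on the same principle. When $\beta\le1$ the parameter space already allows kinks, and no design helps.
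\end{remark}

\subsection{An estimator attaining the rate}\label{sec:est}

For an uninformative design, any fixed element of $\Theta$ satisfies Theorem~\ref{thm:rate}(i). For an informative design, let $\Theta_n\subset\Theta$ be a finite $n^{-1}$-net in the uniform norm. Split the coalescent times at random into two halves, with empirical distribution functions $\hat F$ and $\check F$.

\begin{description}
\item[Step 1 (Pilot).] Choose $\nu_0\in\Theta_n$ to minimize $\|F_{\nu_0}-\hat F\|_\infty$.
\item[Step 2 (Contrast).] Choose $\chi\in L^2$ such that
\begin{equation}\label{eq:chi}
\int\chi w_{\nu_0}=K_n(w_{\nu_0}),\qquad\Bigl|\int\chi g\Bigr|\le K_n(g)\quad(g\in L^2).
\end{equation}
Since $K_n\le n^{1/2}\|\cdot\|_2$, such a $\chi$ exists by the Hahn--Banach theorem, and $\|\chi\|_2\le n^{1/2}$.
\item[Step 3 (Refit).] Let $\hat\nu_n$ minimize, over $\nu^*\in\Theta_n$,
\[
\Gamma(\nu^*)=n^{1/2}\|F_{\nu^*}-\hat F\|_\infty+\Bigl|\int\frac{\chi}{m_{\nu_0}}\,d(F_{\nu^*}-\check F)\Bigr|.
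\]
\end{description}
The first term of $\Gamma$ locates the ridge, and the second locates the position on it.

\subsection{Two genealogies}

Different sampling schemes produce different ridges, which cross at the true trajectory.

\begin{theorem}\label{thm:two}
Suppose that we also observe an independent genealogy with the same $N_e=n\nu$ and $\tau$, but with design $S^\dagger$ and $\ell n$ tips, where $\ell$ is a fixed positive integer. If $\ell\ne1$ or $S^\dagger\ne S$, then for every $\beta>0$ and every $t$ the minimax rate for $\nu(t)$ is $n^{-\beta/(2\beta+1)}$. Moreover, $\int_0^t1/\nu$ can be estimated with error $O_p(n^{-1/2})$, uniformly in $t$ and over $\Theta$.
\end{theorem}

For example, two isochronous genealogies with $n$ and $2n$ tips give the full nonparametric rate. By Proposition~\ref{prop:iid}, no fixed number of isochronous genealogies of equal size gives even consistency.

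\section{Discussion}

Conditioning on the age of the root removes almost all information about one scalar feature of the trajectory, its position on the ridge. The relative uncertainty that results is proportional to $w(t)$ and so increases towards the bound. This agrees with the widening of the credible regions in \citet{tang}. Their Brownian motion prior has paths rougher than Lipschitz, and over such classes Theorem~\ref{thm:design} shows that serial sampling would not restore consistency. Our results do not determine the coverage of any particular prior.

There are two ways to recover the missing information. One is to sample a large batch on a past date. This relies on smoothness of the trajectory at that date, and it gives the rate $n^{-1/5}$ instead of $n^{-2/5}$ when $\beta=2$. The other, available when there are independent replicates, is to sample the replicates differently.

Theorem~\ref{thm:ridge} needs no asymptotic assumptions. The rates are proved for $N_e$ proportional to $n$ and for fixed designs that place mass at the present and end before the bound. The upper bounds also assume that the genealogy, $\beta$ and $B$ are known, and our estimator is not designed for fast computation. Adaptation to unknown smoothness, and priors whose posteriors attain the rate $\delta_n$, remain to be studied.

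\appendix
\numberwithin{equation}{section}

\section{Proofs of the finite-sample results}

Log-concavity of sequences is preserved by products, convolutions, restriction to an interval and pointwise limits. We also use the theorem that the convolution of two ultra-log-concave sequences is ultra-log-concave \citep{walkup,liggett}.

\begin{proof}[Proof of Proposition~\ref{prop:ulc}]
Under the standard coalescent, let $p_j(t)=\pr\{A(t)=j\}$ and $q_j(t)=\pr\{A(\tau)=1\mid A(t)=j\}$, where $j$ ranges from $1$ to the number of tips sampled by time $t$. Put $e_j=j!(j-1)!/2^j$, so that $e_j/e_{j-1}=\binom j2$. Define $x_j=e_jp_j$ and $y_j=q_j/e_j$, and set both to zero outside the range of $j$. The bounded law of $A(t)$ is proportional to $x_jy_j$. It therefore suffices to show that $x_j$ and $(j-1)!\,y_j$ are log-concave in $j$.

The first sequence has a single nonzero term at time $0$, and the second has a single nonzero term at time $\tau$. Between sampling times, the Kolmogorov equations read
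\[
\frac{dx_j}{dt}=x_{j+1}-\binom j2x_j,\qquad-\frac{dy_j}{dt}=y_{j-1}-\binom j2y_j.
\]
By the Lie product formula, each evolution is a limit of two alternating operations. One is multiplication by the log-concave sequence $\exp\{-\eps\binom j2\}$. The other is
\[
x_j\mapsto\sum_{i\ge0}\frac{\eps^i}{i!}x_{j+i},\qquad\text{respectively}\qquad
y_j\mapsto\sum_{i\ge0}\frac{\eps^i}{i!}y_{j-i},
\]
restricted to the range of $j$. The weights $\eps^i/i!$ are ultra-log-concave, so both operations preserve the required properties.

At a sampling time, add the tips one at a time. With $-$ and $+$ denoting values before and after one addition, $p_j^+=p_{j-1}^-$ and $q_j^-=q_{j+1}^+$. Hence
\[
x_j^+=\binom j2x_{j-1}^-,\qquad(j-1)!\,y_j^-=\frac{j+1}2\;j!\,y_{j+1}^+.
\]
Both multipliers are log-concave. This proves ultra-log-concavity.

The moment bounds follow by a known comparison with the Poisson law \citep{whitt,aravinda}, which we recall. Assume $\mu>0$, and let $\pi_j$ be the Poisson probabilities with mean $\mu$. The ratio $\pr(X=j)/\pi_j$ is log-concave, so it exceeds one exactly on a finite interval $I$. For convex $\phi$, choose an affine function $l$ with $\phi\le l$ on $I$ and $\phi\ge l$ off $I$. Then
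\[
\sum_j\phi(j)\{\pr(X=j)-\pi_j\}=\sum_j\{\phi(j)-l(j)\}\{\pr(X=j)-\pi_j\}\le0.
\]
The Poisson values of the three expectations are $\mu$, $3\mu^2+\mu$ and $e^{\mu/e}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $\phi=\log\{1+(R-1)w\}$. Since $w'=\kappa w/N_e$, we have $\phi'=\omega\kappa$, which gives the second identity. Here and below, $\const$ denotes terms that do not depend on $\bt$. We have
\[
\sum_i\phi(t_i)=(n-1)\phi(\tau)-\int\phi'M=\const+\int\omega\kappa A.
\]
Thus, by \eqref{eq:lik},
\[
\log\frac{f(\bt\mid N_e)}{f(\bt\mid N_e^R)}
=\const+\int\omega\left\{\kappa A-\frac{A(A-1)}2\right\}=\const-H.
\]
The constant is determined by the fact that the ratio has mean one under $N_e^R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge} and Corollary~\ref{cor:conf}]
The functions $v(t)=\int_t^\tau\kappa/N_e$ with $1/2\le\kappa\le n$ form a compact convex set in the uniform norm. Each defines a trajectory $N_e^R=N_e\{1+(R-1)e^{-v}\}$. Map $v$ to the function $t\mapsto\int_t^\tau\{E^R(A)-1/2\}/N_e$. This maps the set into itself because $1\le A\le n$. It is continuous because \eqref{eq:lik} depends continuously on the trajectory. By Schauder's theorem it has a fixed point, so we may take
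\[
\kappa(t)=E^R\{A(t)\}-1/2=\mu(t)+1/2,\qquad\text{where }\mu(t)=E^R\{A(t)-1\}.
\]

Put $\Delta=\int\omega\kappa$. By Lemma~\ref{lem:square}, $e^\Delta\le\min\{R,1/w(0)\}$. Proposition~\ref{prop:ulc} gives $E^R(H)\le\frac12\int\omega\mu\le\Delta/2$, and so $E^R(e^{-H})\ge e^{-\Delta/2}$ by Jensen's inequality. As $H\ge0$, Lemma~\ref{lem:square} now gives \eqref{eq:dom}.

By the Cauchy--Schwarz inequality and Proposition~\ref{prop:ulc},
\[
E^R(H^2)\le\frac\Delta4\int\omega\kappa\,\frac{3\mu^2+\mu}{\kappa^2}\le\frac34\Delta^2.
\]
The divergence in \eqref{eq:kl} equals $E^R(H)+\log E^R(e^{-H})$. This is at most $E^R(H+e^{-H}-1)\le E^R(H^2)/2$, which proves \eqref{eq:kl}.

With $X=A(t)-1$, Jensen's inequality, \eqref{eq:dom} and Proposition~\ref{prop:ulc} give
\[
\exp\{\mu-E(X\mid N_e)\}\le R^{1/2}E^R(e^{\mu-X})\le R^{1/2}e^{\mu/2}.
\]
Hence $\mu\le2E(X\mid N_e)+\log R$, which implies the stated bound on $\kappa$.

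For the corollary, \eqref{eq:dom} gives $\pr(U<\bar N_e^R\mid N_e)\le\alpha R^{1/2}$. Since $w$ is increasing, $\bar N_e^R\ge\{1+(R-1)w(t_-)\}\bar N_e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
The integral defining $\theta$ decreases from $\infty$ to $0$ as $\theta$ increases, so $\theta$ exists and is unique. Its definition gives $y(\tau)=1$. Differentiating the logarithm shows that $w=\theta/\{y(y-1)+\theta\}$, so $1/(N_ew)$ is proportional to $-y'$.

As $R\to\infty$, $R/N_e^R\to1/(N_ew)$ uniformly, and the exponential factor in \eqref{eq:lik} tends to one uniformly. The product of binomial coefficients is constant. Hence $f(\cdot\mid N_e^R)$ converges uniformly to the density of the order statistics of $n-1$ independent draws from $-y'/(n-1)$. Under this law $A(t)-1$ is binomial, with mean $y-1$ and variance $(y-1)(n-y)/(n-1)$. Since $\omega\to1/N_e$,
\[
\lim_{R\to\infty}E^R(H)=\int_1^n\frac{(x-1)(n-x)}{(n-1)\{x(x-1)+\theta\}}\,dx=\log b.
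\]
The last equality uses $(x-1)(n-x)=-\{x(x-1)+\theta\}+n(2x-1)/2+\theta-n/2$. Lemma~\ref{lem:square} and Jensen's inequality give the likelihood bound. Finally, $\bar N_e^R\to\infty$, so for every finite $x$,
\[
\pr(U<x\mid N_e)\le b\lim_{R\to\infty}\pr(U<x\mid N_e^R)\le b\alpha.\qedhere
\]
\end{proof}

\section{Proofs of the large-sample approximation}

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
\textbf{Existence and (i).} For $\eta>0$, define $J_\eta$ as $J$ with $z$ replaced by $\max(z,\eta)$. Consider continuous distribution functions $F$ with $F(0)=0$ and $F(\tau)=1$. Map $F$ to the distribution function with density proportional to $e^{J_\eta}/(\nu w)$. This map is continuous in the uniform norm and its image is uniformly Lipschitz, so it has a fixed point by Schauder's theorem. We bound any fixed point, with constants that do not depend on $\eta$.

Since $|k|\le1$, the product $\nu w$ lies in $[c,C]$. The function $J_\eta$ is nondecreasing, and it is constant on $[\sigma,\tau]$. As $m$ integrates to one, it follows that
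\begin{equation}\label{eq:apriori}
c\le m(t)\exp\{J_\eta(\tau)-J_\eta(t)\}\le C,\qquad1-F(\sigma)\ge c.
\end{equation}
Fix $u\in(S(0),1]$ and put $\zeta=\max\{z(u),\eta\}$. For $v>u$ we have $\max\{z(v),\eta\}\le\zeta+v-u$. Also $\zeta+1-u\ge1-F\{s(u)\}\ge c$. If $t<s(u)$, then $S(t)<u$, and therefore
\[
J_\eta(\tau)-J_\eta(t)\ge\int_u^1\frac{2\,dv}{\zeta+v-u}\ge2\log(c/\zeta).
\]
By \eqref{eq:apriori}, $F\{s(u)\}\le C\zeta^2$. Hence $S(0)<u=z(u)+F\{s(u)\}\le\zeta+C\zeta^2$, which forces $\zeta\ge c_0$ for a constant $c_0>0$. For $\eta<c_0$ this means that $z\ge c_0$, so the fixed point solves \eqref{eq:mf}.

Conversely, any solution of \eqref{eq:mf} is a fixed point for all small $\eta$, so it satisfies $z\ge c_0$. Then $J\le C$, and the bounds on $m$ and $a$ follow. If $S(t)<1$, letting $u\downarrow S(t)$ in $z(u)\le u-F(t)$ gives $k(t)\ge c_0$. If $S(t)=1$, then $k(t)=1-F(t)\ge c(\tau-t)$.

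\textbf{Uniqueness and (ii).} Let $m_1$ and $m_2$ be solutions for $\nu_1$ and $\nu_2$, and put $D=F_1-F_2$. Take logarithms in \eqref{eq:mf}, subtract, and integrate against $m_1-m_2$. Since $u\le S(t)$ if and only if $s(u)\le t$, Fubini's theorem gives
\begin{align*}
\int(m_1-m_2)\log\frac{m_1}{m_2}
&=\int(m_1-m_2)\log\frac{\nu_2}{\nu_1}+\int Dk_2\Bigl(\frac1{\nu_1}-\frac1{\nu_2}\Bigr)\\
&\quad-\int\frac{D^2}{\nu_1}-\int_{S(0)}^1\frac{2D\{s(u)\}^2}{z_1(u)z_2(u)}\,du.
\end{align*}
The left side is at least $c\|m_1-m_2\|_2^2$. The right side is at most $C\|m_1-m_2\|_2\|\nu_1-\nu_2\|_2$.

\textbf{(iii).} At an atom $t>0$ of $S$, the function $J$ jumps by $2\log\{k(t)/k(t-)\}$, so $G$ is continuous. The continuous parts of the Stieltjes measures satisfy $k\,dJ^c=2\,dS^c$ and $dk^c=dS^c-m\,dt$. The chain rule for functions of bounded variation gives
\[
dG=e^{-J}\bigl(k\,dk^c-\tfrac12k^2\,dJ^c\bigr)=-kme^{-J}\,dt.
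\]
By \eqref{eq:mf}, $G'=-ak/(\nu w)=(a/w)'$. Since $G(\tau)=0$ and $w(\tau)=1$, we obtain $a+G=a/w$. Together with \eqref{eq:mf}, this gives \eqref{eq:first}.

\textbf{(iv).} The functions $k$, $J$ and $G$ depend on the trajectory only through $m$. If $\nu^*$ has the same $m$, with constant $a^*$, then \eqref{eq:first} gives $\nu^*/\nu=(a^*+G)/(a+G)=1+rw$, where $r=a^*/a-1$. Conversely, let $\nu^*=\nu(1+rw)$ and $a^*=a(1+r)$. Then $\nu^*m=e^J(a^*+G)$, so $\{\log(a^*+G)\}'=-k/\nu^*$. Thus $a^*+G(t)=a^*\exp(\int_t^\tau k/\nu^*)$, and $m$ solves \eqref{eq:mf} for $\nu^*$.
\end{proof}

By (ii) and the formula $1/a=\int e^J/(\nu w)$, the quantities $F_\nu$, $w_\nu$ and $a_\nu$ are continuous in $\nu$ for the uniform norm.

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Ignore the null set on which a coalescent time equals a sampling time. If tips are added one at a time, the number of lineages starts at one, ends at one and moves by steps of size one. Each level is therefore crossed upwards as often as downwards, and
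\[
1(A\ge1\text{ throughout})\prod_{i=2}^n\binom{A(t_i-)}2=\prod_{j=2}^n\psi\{j-M(s_j)\},
\]
where $\psi(x)=x(x-1)/2$ for $x\ge2$ and $\psi(x)=0$ otherwise. The factors with $j\le nS(0)$ are constant.

Put $D=M-nF$. For $j>nS(0)$, write $z_j=z(j/n)\ge c_0$ and $D_j=D(s_j)$, so that $j-M(s_j)=nz_j-D_j$. Since $\psi(x)\le x_+^2/2$ and $(1-x)_+\le e^{-x}$,
\[
\log\psi(nz_j-D_j)=\log\frac{(nz_j)^2}2-\frac{2D_j}{nz_j}-\xi_j,\qquad\xi_j\in[0,\infty].
\]
If $\|D\|_\infty\le c_0n/2$ and $n$ is large, Taylor expansion gives $\xi_j\le C(D_j^2/n^2+1/n)$. The function $2/z$ has total variation at most $C$, so its Riemann sums have error $O(1/n)$. Also $s_j>t$ if and only if $j/n>S(t)$. Therefore, uniformly in $\bt$,
\[
-\sum_{j>nS(0)}\frac{2D_j}{nz_j}=\const-\sum_i\sum_{j:\,s_j>t_i}\frac2{nz_j}=\const+\sum_iJ(t_i)+O(1).
\]

Next, $A=\lfloor nS\rfloor-M=nk-D+O(1)$ and $|A|\le n$. The exponent in \eqref{eq:lik} is thus
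\[
\const+\int\frac{kD}\nu-\int\frac{D^2}{2n\nu}+O(1),\qquad\text{where}\quad
\int\frac{kD}\nu=\const-\sum_i\log w(t_i).
\]
By \eqref{eq:mf}, the terms that are sums over $i$ combine to $\sum_i\log m(t_i)$. Hence $dP_{n,\nu}/dQ_{n,\nu}$ is proportional to $e^Y$, where
\[
Y\le C\ \text{ always},\qquad Y\ge-C(1+\|D\|_\infty^2/n)\ \text{ if }\|D\|_\infty\le c_0n/2.
\]
Under $Q_{n,\nu}$, the variable $n^{-1/2}\|D\|_\infty$ is tight uniformly in $\nu$, by the Dvoretzky--Kiefer--Wolfowitz inequality. The mean of $e^Y$ therefore lies in $[c,C]$ for large $n$, and $P_{n,\nu}\le CQ_{n,\nu}$. In the other direction, for fixed $x$, large $n$ and any event $\mathcal E$,
\[
Q_{n,\nu}(\mathcal E)\le Q_{n,\nu}(\|D\|_\infty>xn^{1/2})+Ce^{Cx^2}P_{n,\nu}(\mathcal E).
\]
So $P_{n,\nu_n}$ and $Q_{n,\nu_n}$ are mutually contiguous along every sequence $\nu_n$.

Under the hypothesis of the second assertion, Proposition~\ref{prop:mf}(ii) and (iv) give $\|m_{\nu_n}-m_\nu\|_2^2=O(1/n)$. Both densities are bounded below, so both $\chi^2$ divergences between $Q_{n,\nu_n}$ and $Q_{n,\nu}$ are bounded. These two sequences are thus mutually contiguous, which completes the proof.
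\end{proof}

\section{Smoothness of the ridge}\label{app:smooth}

We use standard properties of H\"older spaces \citep[Appendix~A]{hormander}. Multiplication is continuous on $C^\beta$, and closed balls of $C^\beta$ are compact in the uniform norm. For $1<\beta<q$ and $x=(\beta-1)/(q-1)$,
\begin{equation}\label{eq:interp}
\|g\|_{(\beta)}\le C\|g\|_{(1)}^{1-x}\|g\|_{(q)}^x.
\end{equation}
If $g$ takes values in a fixed compact interval on which $\Phi$ is smooth, then
\begin{equation}\label{eq:comp}
\|\Phi\circ g\|_{(\beta)}\le C_\Phi(1+\|g\|_{(\beta)}),
\end{equation}
where $C_\Phi$ depends on $\Phi$ only through bounds on $\Phi$ and finitely many of its derivatives.

From now on $h=n^{-1/(2\beta+1)}$, so that $n^{-1/2}=h^{\beta+1/2}$, and $\|g\|_*=\sup_t|\int_0^tg|$. Let $\rho$ be a polynomial with $\int_0^1\rho=1$ and $\int_0^1u^i\rho(u)\,du=0$ for $1\le i<\beta$. Define $\Pi g(t)=\int_0^1\rho(u)g(t\pm hu)\,du$, with the plus sign if and only if $t\le\tau/2$. For large $n$, Taylor's formula, the Cauchy--Schwarz inequality and integration by parts give
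\begin{equation}\label{eq:Pi}
\begin{aligned}
\|g-\Pi g\|_\infty&\le Ch^\gamma\|g\|_{(\gamma)}\quad(0<\gamma\le\beta),\\
\|\Pi g\|_\infty&\le C\min\bigl(\|g\|_\infty,\ h^{-1/2}\|g\|_2,\ h^{-1}\|g\|_*\bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:reg}
If the design is uninformative, then $\|w_\nu\|_{(\beta)}\le C$ on $\Theta$. If it is informative, then $w_\nu\notin C^\beta$ for every $\nu\in\Theta$, and $\nu\mapsto F_\nu$ is injective on $\Theta$.
\end{lemma}

\begin{proof}
The function $w$ is Lipschitz with constant $B$, which settles the case $\beta\le1$. Let $\beta>1$ and fix $\sigma_1\in(\sigma,\tau)$. By Proposition~\ref{prop:mf}, $1-w\ge c$ on $[0,\sigma_1]$, and
\begin{equation}\label{eq:ode}
w'=\frac{kw}\nu,\qquad F'=\frac{k^2}{2\nu(1-w)}\ \text{ on }[0,\sigma_1],\qquad
F'=\frac{k^2/2+ae^{J(\tau)}}\nu\ \text{ on }[\sigma,\tau].
\end{equation}

Suppose that $S\in C^{\beta-1}$. If $F$ and $w$ are bounded in $C^\gamma$, then the right sides in \eqref{eq:ode} are bounded in $C^{\min(\gamma,\beta-1)}$. So $F$ and $w$ are bounded in $C^{\min(\gamma+1,\beta)}$. Iterating from $\gamma=1$ proves the first assertion.

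Suppose instead that $w\in C^\beta$. Then $k=\nu w'/w$ almost everywhere. Equality holds everywhere because $k$ is right-continuous and is continuous at $\tau$. Thus $k\in C^{\beta-1}$. By \eqref{eq:ode}, $S=k+F$ is of class $C^{\beta-1}$ on $[0,\sigma_1]$. It is constant on $[\sigma,\tau]$, so the design is uninformative.

Finally, if two distinct elements of $\Theta$ have the same $F$, then their ratio is $1+rw$ with $r\ne0$, and hence $w\in C^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We prove here the assertions about $\delta_n$, without using Theorem~\ref{thm:rate}. The assertions about estimators then follow from that theorem, whose proof takes $\nu_n$ independent of $n$ in the uninformative case.

(i) We always have $K_n(w)\ge c\|w\|_2\ge c$. For an uninformative design, $K_n(w)\le\|w\|_{(\beta)}\le C$. For an informative design, suppose that $K_{n_i}(w_{\nu_i})$ stays bounded for some $n_i\to\infty$ and $\nu_i\in\Theta$. Passing to a subsequence, $\nu_i\to\nu\in\Theta$ uniformly. Then $w_\nu$ is the $L^2$ limit of a bounded sequence in $C^\beta$, so it lies in $C^\beta$. This contradicts Lemma~\ref{lem:reg}.

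(ii) Since $\beta>1$, the function $w'=kw/\nu$ has total variation at most $C$, and it jumps only at atoms of $S$ in $(0,\tau)$. Extend $w$ linearly beyond both endpoints, keeping the one-sided slopes. Let $g$ be its convolution with a fixed smooth symmetric probability density, rescaled to have support $[-h,h]$. Let $V(t)$ be the variation of $w'$ on $[t-h,t+h]$, and let $v=\sup V\le C$.

Subtracting from $w$ its right tangent line at $t$ shows that $|g(t)-w(t)|\le hV(t)$ and $|g^{(i)}(t)|\le C_ih^{1-i}V(t)$ for $i\ge2$. Also $\int V\le Ch$ and $\|g\|_{(1)}\le C$. Apply \eqref{eq:interp} with an integer $q>\beta$ to obtain
\[
K_n(w)\le C(1+vh^{1-q})^x+Cn^{1/2}h^{3/2}v^{1/2}\le C+C(v^x+v^{1/2})h^{1-\beta}.
\]
This proves (ii).

(iii) If $S$ has no atom in $(0,\tau)$, then $v\to0$, and the last display gives $K_n(w)=o(h^{1-\beta})$. Now let $t_0\in(0,\tau)$ be an atom, and let $d\ge c$ be the jump of $w'$ there. The functions $w/\nu$ and $F$ are uniformly Lipschitz, and $S$ has one-sided limits. Hence, uniformly over $|u|\le1$ and $\nu\in\Theta$,
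\[
w(t_0+hu)=w(t_0)+hu\,w'(t_0-)+hd\,u_++o(h).
\]
Choose a bounded function $\varphi$ supported on $[-1,1]$, orthogonal to all polynomials of degree below $\beta$, with $\int_0^1u\varphi(u)\,du=1$. This is possible because $u_+$ is not a polynomial. With $\varphi_h(t)=\varphi\{(t-t_0)/h\}$, we get $\int\varphi_hw=h^2\{d+o(1)\}$. For any decomposition $w=g_1+g_2$,
\[
\Bigl|\int\varphi_hw\Bigr|\le Ch^{\beta+1}\|g_1\|_{(\beta)}+Ch^{1/2}\|g_2\|_2
=Ch^{\beta+1}\bigl(\|g_1\|_{(\beta)}+n^{1/2}\|g_2\|_2\bigr).
\]
Therefore $K_n(w)\ge ch^{1-\beta}$.
\end{proof}

\begin{lemma}\label{lem:K}
Let $\beta>1$, $\nu\in\Theta$ and $K=K_n(w)$, and let $n$ be large. There is a function $g$ with
\[
\|g\|_{(\beta)}+n^{1/2}\|w-g\|_2\le2K,\qquad\|w-g\|_\infty\le Ch.
\]
If $\Phi$ is smooth on $[-1,2]$, then $K_n(\Phi\circ w)\le C_\Phi K$, where $C_\Phi$ depends on $\Phi$ as in \eqref{eq:comp}.
\end{lemma}

\begin{proof}
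Choose $g$ satisfying the first inequality. Write $w-g=(w-\Pi w)+\Pi(w-g)+(\Pi g-g)$. By \eqref{eq:Pi}, its uniform norm is at most $C(h+Kh^\beta)$. This is at most $Ch$ by Theorem~\ref{thm:design}(ii). In particular $g$ takes values in $[-1,2]$. Now decompose $\Phi\circ w=\Phi\circ g+(\Phi\circ w-\Phi\circ g)$, and use \eqref{eq:comp}, the Lipschitz property of $\Phi$, and $K\ge c$.
\end{proof}

\section{Proofs of the optimal rates}

The next lemma is a quantitative form of Proposition~\ref{prop:mf}(iv). A subscript $i$ marks quantities belonging to $\nu_i$, and $O(\eps)$ denotes a function bounded in absolute value by $C\eps$.

\begin{lemma}\label{lem:stab}
Let $\nu_1,\nu_2\in\Theta$, $\|F_1-F_2\|_\infty\le\eps\le1$ and $r=a_2/a_1-1$. Then
\begin{gather}
\log(m_2/m_1)=\log(\nu_1/\nu_2)+\log(1+rw_1)+O(\eps),\label{eq:s1}\\
\Bigl\|\frac1{\nu_2}-\frac1{\nu_1(1+rw_1)}\Bigr\|_*\le C\eps.\label{eq:s2}
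\end{gather}
If $\beta>1$, then
\begin{equation}\label{eq:s3}
\|m_1-m_2\|_\infty\le C\eps^{1/2}.
\end{equation}
If in addition $|r|\le1/4$ and $n$ is large, then
\begin{equation}\label{eq:s4}
K_n(w_2-w_1)\le C|r|K_n(w_1)+Cn^{1/2}\eps.
\end{equation}
\end{lemma}

\begin{proof}
Since $z_i\ge c_0$, both $J_1-J_2$ and $G_1-G_2$ are $O(\eps)$. Also $a_2+G_1=(a_1+G_1)(1+rw_1)$. The identity $\nu_im_i=e^{J_i}(a_i+G_i)$ then gives \eqref{eq:s1}.

Integration by parts shows that $\|qg\|_*\le C\|g\|_*$ whenever $q$ has uniform norm and total variation at most $C$. The function in \eqref{eq:s2} equals $q(m_2-m_1)+O(\eps)$ with $q=e^{-J_1}/(a_2+G_1)$. Since $\|m_2-m_1\|_*\le\eps$, \eqref{eq:s2} follows.

Similarly, $e^{-J_1}(m_2-m_1)=d+O(\eps)$, where $d=(a_2+G_2)/\nu_2-(a_1+G_1)/\nu_1$. So $\|d\|_*\le C\eps$. For $\beta>1$, $d$ is Lipschitz with constant at most $C$. Averaging $d$ over an interval of length $\tau\eps^{1/2}$ gives $\|d\|_\infty\le C\eps^{1/2}$, which proves \eqref{eq:s3}.

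Finally, $w_i=a_i/(a_i+G_i)$ gives
\[
w_2-w_1=r\,\frac{w_1(1-w_1)}{1+rw_1}+O(\eps),
\]
and \eqref{eq:s4} follows from Lemma~\ref{lem:K}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
For an uninformative design, $\delta_n\ge c$ and there is nothing to prove. Assume the design is informative, and use the estimator of Section~\ref{sec:est}. By Proposition~\ref{prop:iid} we may work under $Q_{n,\nu}$, where the two halves are independent samples from $m_\nu$. All $O_p$ and $o_p$ terms are uniform over $\nu\in\Theta$. Write $\nu_1=\nu$, $\nu_2=\hat\nu_n$ and $K=K_n(w_1)$. We showed in Appendix~\ref{app:smooth} that $K\to\infty$ uniformly over $\Theta$.

\textbf{Locating the ridge.} Given the first half, $\int(\chi/m_0)\,d(F_1-\check F)$ has mean zero and variance at most $C\|\chi\|_2^2/n\le C$. Hence $\Gamma(\nu_1)=O_p(1)$. By Proposition~\ref{prop:mf}(ii), replacing $\nu_1$ by its nearest point in $\Theta_n$ changes each term of $\Gamma$ by $O(n^{-1/2})$. So $\Gamma(\nu_2)=O_p(1)$ and $n^{1/2}\|F_0-\hat F\|_\infty=O_p(1)$. Let $\eps$ be the largest uniform distance between any two of $F_0$, $F_1$ and $F_2$. Then
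\begin{equation}\label{eq:fit}
\eps=O_p(n^{-1/2}),\qquad\int\chi\,\frac{m_2-m_1}{m_0}=O_p(1).
\end{equation}
By Lemma~\ref{lem:reg}, $\nu\mapsto F_\nu$ is a continuous injection on the compact set $\Theta$, so its inverse is uniformly continuous. Therefore $r=a_2/a_1-1$ and $r_0=a_0/a_1-1$ are both $o_p(1)$. We may restrict attention to the event that $|r|,|r_0|\le1/4$.

\textbf{The position on the ridge.} By \eqref{eq:s3}, $(m_2-m_1)/m_0=\log(m_2/m_1)+O(\eps)$. Substitute this and \eqref{eq:s1} into \eqref{eq:fit}. By \eqref{eq:chi}, the term $\log(\nu_1/\nu_2)$ contributes at most $C$, and the terms $O(\eps)$ contribute at most $Cn^{1/2}\eps$. Thus
\begin{equation}\label{eq:key}
\int\chi\log(1+rw_1)=O_p(1).
\end{equation}
By \eqref{eq:s4} applied to $\nu_1$ and $\nu_0$, we have $K_n(w_0-w_1)=o_p(K)$. Then \eqref{eq:chi} gives
\[
\int\chi w_1\ge K_n(w_0)-K_n(w_0-w_1)\ge K-2K_n(w_0-w_1)=K\{1-o_p(1)\}.
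\]
The function $\Phi(x)=\{\log(1+rx)-rx\}/r^2$ and each of its derivatives are bounded on $[-1,2]$, uniformly over $0<|r|\le1/4$. Lemma~\ref{lem:K} therefore gives
\[
\Bigl|\int\chi\{\log(1+rw_1)-rw_1\}\Bigr|\le Cr^2K=|r|K\,o_p(1).
\]
Combining the last two displays with \eqref{eq:key} yields $|r|K=O_p(1)$.

\textbf{Recovering the trajectory.} Put $d=1/\nu_2-1/\nu_1$, so that $\|d\|_{(\beta)}\le C$. By \eqref{eq:s2}, $d$ is the sum of a function bounded by $C|r|$ and a function with $\|\cdot\|_*$-norm at most $C\eps$. By \eqref{eq:Pi},
\[
\|d\|_\infty\le\|d-\Pi d\|_\infty+\|\Pi d\|_\infty\le C(h^\beta+|r|+\eps/h)=O_p(K^{-1}+h^{\beta-1/2}).
\]
Since $K^{-1}=\delta_n(\nu)\ge ch^{\beta-1}$, we conclude that $\|\nu_2-\nu_1\|_\infty=O_p\{\delta_n(\nu)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
If the design is uninformative, then $w\in C^\beta$. For a small fixed $r>0$, the trajectory $\nu_n=\nu(1+rw)$ lies in $\Theta$. It has the required properties by Proposition~\ref{prop:iid} and the bounds $w\ge c$ and $c\le\delta_n\le C$.

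If the design is informative, write $\delta=\delta_n(\nu)\to0$, take $g$ from Lemma~\ref{lem:K}, and put $\nu_n=\nu(1+r\delta g)$. For large $n$ we have $g\ge w-Ch\ge c$, which gives the separation from $\nu$. Since $\|\delta g\|_{(\beta)}\le2$ and $\nu$ is interior, $\nu_n\in\Theta$ for a small fixed $r>0$. Moreover,
\[
\|\nu_n-\nu(1+r\delta w)\|_2\le Br\delta\|g-w\|_2\le2Brn^{-1/2},
\]
so Proposition~\ref{prop:iid} gives mutual contiguity. By Proposition~\ref{prop:mf}, $\|F_{\nu_n}-F_\nu\|_\infty=O(n^{-1/2})$. Also $a_{\nu_n}\to a_\nu$ because $\nu_n\to\nu$ uniformly. Then \eqref{eq:s4} shows that $\delta_n(\nu_n)/\delta_n(\nu)\to1$.

In both cases, an estimator that is within $o_p\{\delta_n(\nu)\}$ of $\nu(t)$ under $\nu$ is, by contiguity, also within that distance of $\nu(t)$ under $\nu_n$. Its error under $\nu_n$ then exceeds $c_\nu\delta_n(\nu)/2$ with probability tending to one.
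\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The second genealogy follows the model of Section~\ref{sec:large} with $\ell n$ tips and trajectory $\nu/\ell$. Mark its quantities with a dagger, and let constants depend also on $\ell$ and $S^\dagger$.

Suppose that $w=w^\dagger$. Then $k=\ell k^\dagger$, the last identity in \eqref{eq:first} gives $m=\ell m^\dagger$, and so $S=k+F=\ell S^\dagger$. This contradicts the hypothesis. Since $w(\tau)=w^\dagger(\tau)=1$, the two functions are linearly independent for each $\nu\in\Theta$. By continuity, compactness and homogeneity,
\begin{equation}\label{eq:indep}
\Bigl\|\frac{xw-x^\dagger w^\dagger}{\nu(1+rw)(1+r^\dagger w^\dagger)}\Bigr\|_*\ge c(|x|+|x^\dagger|)
\end{equation}
for all real $x$ and $x^\dagger$, all $\nu\in\Theta$, and all $r$ and $r^\dagger$ in a fixed compact subset of $(-1,\infty)$.

By Proposition~\ref{prop:iid}, we may again treat both sets of coalescent times as independent samples. Split the first set as before. Choose $\nu_0\in\Theta_n$ to minimize the sum of the two Kolmogorov distances, to $\hat F$ and to the empirical distribution function of the second set. Then $F_0-F$ and $F_0^\dagger-F^\dagger$ are uniformly bounded by some $\eps=O_p(n^{-1/2})$.

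Let $r=a_0/a-1$ and $r^\dagger=a_0^\dagger/a^\dagger-1$. These lie in a fixed compact subset of $(-1,\infty)$ by Proposition~\ref{prop:mf}(i). Apply \eqref{eq:s2} to each genealogy and subtract. The left side of \eqref{eq:indep}, with $x=r$ and $x^\dagger=r^\dagger$, is then at most $C\eps$. Hence $|r|\le C\eps$. Now \eqref{eq:s2} gives $\|1/\nu_0-1/\nu\|_*\le C\eps$, which is the second assertion.

By \eqref{eq:s1}, $m/(\nu_0m_0)=1/\nu+O(\eps)$. Write $\Pi g(t)=\int\rho_tg$, and estimate $1/\nu(t)$ by $\int\rho_t/(\nu_0m_0)\,d\check F$. Given $\nu_0$, the bias is $O(h^\beta+\eps)$ by \eqref{eq:Pi}, and the variance is $O\{1/(nh)\}=O(h^{2\beta})$. Truncating to $[1/B,B]$ and inverting gives an estimator of $\nu(t)$ with error $O_p(h^\beta)$.

For the lower bound, compare $\nu\equiv1$ with $\nu_n(u)=1+ch^\beta\varphi\{(u-t)/h\}$. Here $\varphi\ge0$ is smooth and compactly supported with $\varphi(0)=1$, and $c$ is small enough that $\nu_n\in\Theta$. Then $\|\nu_n-\nu\|_2=O(n^{-1/2})$. Proposition~\ref{prop:iid} gives mutual contiguity for each genealogy, and hence for the independent pair, while $\nu_n(t)-\nu(t)=ch^\beta$.
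\end{proof}

\end{document}
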